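# The Activation Function Decides Whether Deep Networks Need Exponential Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Lee, Li, Wang and Zhai proved that gradient descent finds a global minimum of a smooth fully-connected network of depth $H$ when the width is $2^{O(H)}$. This paper determines the base of that exponential. Two Gaussian integrals $\alpha$ and $\chi$ of the activation give the number $\rho=\max\{1,\alpha^2,1/\chi\}$. Training with stable Gram matrices is impossible at width $o(\rho^H)$, and, outside one explicit range of $(\alpha,\chi)$, it succeeds at width $\mathrm{poly}(H)\rho^H$. The base is about $3.14$ for softplus and $1.31$ for GELU. For tanh it is $1$, and polynomial width gives convergence in a number of steps independent of the depth. For GELU we also show that gradient descent itself stalls, with constant probability, at every subexponential width.

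## 1 Introduction

A common explanation for the success of residual networks is that plain networks become hard to train as they get deeper. Du et al. (2019) gave this a quantitative form. For Lipschitz, smooth, analytic and non-polynomial activations, their convergence theorem asks for width $\mathrm{poly}(H)$ in a ResNet and $2^{O(H)}$ in a fully-connected network. Both are upper bounds, and a footnote there cautions that the exponential may come from the analysis.

Their network has no variance to tune, because a constant $c_\sigma$ normalizes every layer. The true growth rate of the required width is therefore a property of the activation. We ask what this rate is. We keep the training set fixed and let the depth grow. The results are as follows.

- As a warm-up, we show that training with stable Gram matrices needs width $\Omega(\rho^H)$, for an explicit $\rho=\rho(\sigma)\ge1$.
- Our main result is the matching upper bound $\mathrm{poly}(H)\rho^H$. It covers softplus, sigmoid, tanh, GELU and SiLU. The two bounds together decide, for every activation considered by Du et al., whether polynomial width is enough for stable training.
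- For GELU and SiLU we give a lower bound that does not mention stability. At any width up to $e^{cH}$, with constant probability, gradient descent makes no progress for time $e^{cH}$. At width $e^{CH}$ it reduces the loss by a factor $\epsilon$ in $O(\log(1/\epsilon))$ steps.

The main difficulty is the upper bound, where losing a constant factor per layer would change the answer. We bound products of layer Jacobians at their exact exponential rate, uniformly over the region that gradient descent can reach.

### 1.1 Organization

Section 2 reviews earlier work, Section 3 gives the setting, and Section 4 explains the method. Sections 5, 6 and 7 contain the three results. Section 8 lists open questions. All proofs are in the appendix.

## 2 Related Works

Later analyses of smooth deep networks improved the dependence of the width on the sample size (Nguyen & Mondelli, 2020; Liu et al., 2022; Bombari et al., 2022). They treat the depth as a constant or keep an exponential factor. Banerjee et al. (2023) obtain Hessian bounds polynomial in the depth when the initialization is small enough that no layer expands distances. For ReLU, polynomial width suffices (Allen-Zhu et al., 2019). We borrow from that paper the idea of controlling Jacobian products on sparse vectors.

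The numbers $\alpha$ and $\chi$ come from the theory of signal propagation (Poole et al., 2016; Schoenholz et al., 2017). They are the parallel and perpendicular susceptibilities of Roberts et al. (2022), who also discuss unstable variance fixed points for GELU and SiLU; see also Caesar (2026). The spectrum of the infinite-width kernel at large depth was studied by Xiao et al. (2020) and Agarwal et al. (2021). We use its description through dual activations (Daniely et al., 2016) and branching processes (Liang & Tran-Bach, 2022). Finite-width corrections governed by the ratio of depth to width appear in Seleznova & Kutyniok (2022), Hanin (2024) and Matveev et al. (2026). To our knowledge, none of these works identifies the exponential order of the width needed for training.

The closest lower bounds concern linear networks. Gradient descent needs exponential time at width one (Shamir, 2019), and superpolynomial time from Gaussian initialization at width $H^{1-\Omega(1)}$ (Hu et al., 2020). There the obstruction disappears at polynomial width (Du & Hu, 2019). The obstruction in Theorem 7.1 persists up to exponential width.

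## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. Superscripts on vectors and matrices index layers, and $Z\sim N(0,1)$. Positive constants $C,c$ may change between lines. They may depend on the activation and the training set, but never on the width or the depth. We always assume that $H$ is sufficiently large.

### 3.2 Activation Function

**Condition 3.1.** The activation $\sigma$ is $C^2$, is not a polynomial, and has bounded $\sigma'$ and $\sigma''$.

This follows from the conditions of Du et al. (2019). Put $c_\sigma=1/\mathbb E\sigma(Z)^2$ and $\phi=\sqrt{c_\sigma}\,\sigma$. Define
$$\alpha=\mathbb E[Z\phi(Z)\phi'(Z)],\qquad \chi=\mathbb E[\phi'(Z)^2],\qquad \rho=\max\{1,\ \alpha^2,\ 1/\chi\}.$$
The variance map $V(q)=\mathbb E\phi(\sqrt qZ)^2$ is smooth on $(0,\infty)$, with $V(1)=1$ and $V'(1)=\alpha$. Integration by parts gives $\alpha=\frac12(\mathbb E[Z^2\phi(Z)^2]-1)>-\frac12$. Some rounded values follow.

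| Activation | $\alpha$ | $\chi$ | $\rho$ |
|---|---|---|---|
| tanh | 0.46 | 1.18 | 1 |
| GELU | 1.14 | 1.07 | 1.31 |
| softplus | 0.49 | 0.32 | 3.14 |
| sigmoid | 0.11 | 0.15 | 6.54 |

### 3.3 Problem Setup

Fix pairwise non-parallel unit vectors $x_1,\dots,x_n\in\mathbb R^d$ and labels $y\in\mathbb R^n$ that are not all equal. The network of width $m$ is
$$x_i^0=x_i,\qquad z_i^h=W^hx_i^{h-1},\qquad x_i^h=\frac{\phi(z_i^h)}{\sqrt m}\quad(1\le h\le H),\qquad u_i=a^\top x_i^H .$$
All entries of $\theta=(W^1,\dots,W^H,a)$ start as independent standard Gaussians. All layers are trained by
$$\theta(k+1)=\theta(k)-\eta\nabla L(\theta(k)),\qquad L=\tfrac12\|u-y\|^2 .$$
This is the fully-connected model and algorithm of Du et al. (2019).

Let $f(t)=\mathbb E\phi(U)\phi(U')$ for standard Gaussians $U,U'$ with correlation $t$. The Gram matrix of layer $h$ and its infinite-width value are
$$\hat\Sigma^h_{ij}(\theta)=\langle x_i^h,x_j^h\rangle,\qquad \Sigma^h_{ij}=f^{\circ h}(\langle x_i,x_j\rangle).$$
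Put $\lambda_h=\lambda_{\min}(\Sigma^h)$. Up to constants, $\lambda_H$ equals the eigenvalue $\lambda_{\min}(K^{(H)})$ used by Du et al. (Lemma F.1).

Fix a tolerance $\varepsilon\in(0,\varepsilon_0]$, where $\varepsilon_0\le\frac12$ depends only on $\sigma$ and is chosen in Appendix B.

**Definition 3.1.** A run of gradient descent is *stable* if $L(\theta(k))\to0$ and, for all $k\ge0$ and $1\le h\le H$,
$$\|\theta(k)-\theta(0)\|\le\sqrt m,\qquad (1-\varepsilon)\Sigma^h\preceq\hat\Sigma^h(\theta(k))\preceq(1+\varepsilon)\Sigma^h .$$

The second requirement is weaker than the usual additive one, $\|\hat\Sigma^h-\Sigma^h\|\le\varepsilon\lambda_h$. Our lower bound therefore applies to both.

## 4 Technique Overview

**Sources of the exponential.** The first layer makes an error of order $m^{-1/2}$ in $\|x_i^1\|^2$, and each later layer multiplies it by $\alpha$. This accounts for $\alpha^{2H}$. When $\chi<1$, the features of different inputs end up within distance $O(\chi^{H/2})$. An output vector of norm $O(\sqrt m)$ can separate them only if $m\gtrsim\chi^{-H}$.

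**Analysis of random initialization.** We follow three sizes of a product of layer Jacobians: its Frobenius norm, its component along the current feature, and its operator norm. They obey a nearly triangular system of inequalities. This shows that a product of $h$ Jacobians has norm at most $\mathrm{poly}(H)\gamma^h$, where
$$\gamma=\max\{|\alpha|,\sqrt\chi\}.$$

**Analysis of training.** The same bound survives the changes that training can cause. If $\chi<1$, the Gram matrix may move by far more than its least eigenvalue, so we control differences of features in relative terms. If $\chi>1$, perturbations can be amplified by $\chi^{H/2}$. However, the gradient is amplified by the same factor, so the weights travel only about $\chi^{-H/2}$. These factors cancel, which is why large $\chi$ does not appear in $\rho$.

## 5 Warm Up: Lower Bound on the Width

**Theorem 5.1 (Width Needed for Stable Training).** Assume Condition 3.1, $\rho>1$ and $m=o(\rho^H)$. Then the probability that some step size gives a stable run tends to $0$ as $H\to\infty$.

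The proof follows the two mechanisms described in Section 4. The next section shows that no other mechanism raises the base.

## 6 Convergence Result of GD at the Critical Width

**Theorem 6.1 (Convergence at the Critical Width).** Assume Condition 3.1, and assume $\chi\ge1$ or $\alpha^2\le\chi$. There are constants $K,C$ such that if
$$m\ge H^K\rho^H,$$
then with probability $1-O(1/H)$, every step size $0<\eta\le C^{-H}$ gives a stable run with
$$L(\theta(k))\le\left(1-\frac{\eta\lambda_H}{2}\right)^kL(\theta(0)).$$

Theorems 5.1 and 6.1 determine the critical width up to a polynomial factor. For softplus it is about $3.14^H$. In comparison, the factor $\lambda_{\min}^{-4}(K^{(H)})$ in the bound of Du et al. is by itself about $97^H$.

**Corollary 6.1.** Under Condition 3.1, width polynomial in $H$ gives a stable run with probability tending to one if and only if $\alpha\le1\le\chi$.

Indeed, this condition is equivalent to $\rho=1$. When $\chi>1$ we can also remove the depth from the number of steps.

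**Theorem 6.2 (Depth-Independent Convergence Rate).** Assume Condition 3.1 and $\chi>1$. Put $\Lambda=H\max\{1,\alpha^2/\chi\}^H$. There are constants $K,c$ such that if $m\ge\Lambda^K\rho^H$, then with probability $1-O(1/H)$, every step size $0<\eta\le c\chi^{-H}$ gives a stable run with
$$L(\theta(k))\le\left(1-\frac{\eta\chi^H}{2}\right)^kL(\theta(0)).$$

Suppose that $\sigma$ is odd, increasing, and concave on $[0,\infty)$, like tanh, erf and arctan. The Hermite expansion of $\phi$ gives $\chi>1$, and concavity gives $\alpha\le1$. Width $H^K$ then suffices to reduce the loss by a factor $\epsilon$ in $O(\log(1/\epsilon))$ steps.

## 7 Stalling Result of GD for Gated Activations

A run that is not stable might still converge quickly. We now exclude this for a family of activations containing GELU and SiLU.

**Definition 7.1.** An activation is *gated* if it satisfies Condition 3.1 and $\sigma(z)=zS(z)$, where $S:\mathbb R\to(0,1)$ is $C^1$, $S'>0$, and $S(z)+S(-z)=1$.

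**Theorem 7.1 (Stalling at Subexponential Width).** Every gated activation has $\alpha>1$ and $\chi>1$. There is $c>0$ such that for every width $1\le m\le e^{cH}$, the following holds with probability at least $c$. For every sequence of positive step sizes $\eta_0,\eta_1,\dots$,
$$\sum_{j<k}\eta_j\le e^{cH}\quad\Longrightarrow\quad\|u(\theta(k))\|\le e^{-cH}.$$

Since $\chi>1$, the eigenvalue $\lambda_{\min}(K^{(H)})$ is bounded below independently of $H$. The conclusion of Du et al. (2019, Theorem 5.1) would then give $L(\theta(k))\le e^{-\Omega(\eta k)}L(\theta(0))$. Hence that theorem becomes false if its factor $2^{O(H)}$ in the width is replaced by $2^{o(H)}$. Their ResNet theorem applies to GELU and SiLU at polynomial width, so for these activations the exponential gap between the two architectures is real.

## 8 Conclusion

Two Gaussian integrals of the activation decide whether stable training of a deep fully-connected network needs exponential width. Several questions remain open.

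1. When $\chi<\min\{1,\alpha^2\}$, we prove that exponential width is needed but do not determine the base.
2. We have not optimized $K$ or the constant in Theorem 7.1, and we do not track the dependence on the training set.
3. For softplus, Theorem 5.1 excludes only stable runs. Gradient descent might still reach a global minimum at polynomial width by changing the features substantially.

## References

- Agarwal, Awasthi, Kale. A deep conditioning treatment of neural networks. ALT, 2021.
- Allen-Zhu, Li, Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- Banerjee, Cisneros-Velarde, Zhu, Belkin. Restricted strong convexity of deep learning models with smooth activations. ICLR, 2023.
- Bombari, Amani, Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.
- Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.
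- Daniely, Frostig, Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.
- Du, Hu. Width provably matters in optimization for deep linear neural networks. ICML, 2019.
- Du, Lee, Li, Wang, Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019. arXiv:1811.03804.
- Halko, Martinsson, Tropp. Finding structure with randomness. SIAM Review, 2011.
- Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. JMLR, 2024.
- Hu, Xiao, Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. ICLR, 2020.
- Liang, Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. JASA, 2022.
- Liu, Zhu, Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. ACHA, 2022.
- Matveev, Esser, Kutyniok, Seleznova. Deviations from the NTK regime in CNNs under joint depth-width scaling. arXiv:2611.25624, 2026.
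- Nguyen, Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.
- Oymak, Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
- Poole, Lahiri, Raghu, Sohl-Dickstein, Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
- Roberts, Yaida, Hanin. *The Principles of Deep Learning Theory.* Cambridge University Press, 2022.
- Schoenholz, Gilmer, Ganguli, Sohl-Dickstein. Deep information propagation. ICLR, 2017.
- Seleznova, Kutyniok. Neural tangent kernel beyond the infinite-width limit. ICML, 2022.
- Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.
- Xiao, Pennington, Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML, 2020.

# Appendix

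A quantity written without the argument $\theta$ is evaluated at initialization. Let $\mathcal B(R)$ be the closed ball of radius $R$ around $\theta(0)$. Put $J=\partial u/\partial\theta$ and $G=JJ^\top$. The output layer contributes $\hat\Sigma^H$ to $G$, so $G(\theta)\succeq\hat\Sigma^H(\theta)$.

For a fixed input, whose index we often omit, and for $1\le l\le h\le H$, write
$$D^h=\mathrm{diag}\,\phi'(z^h),\qquad A^h=\frac{D^hW^h}{\sqrt m},\qquad M^{h,l}=A^h\cdots A^{l+1},\qquad b^h=\frac{(M^{H,h})^\top a}{\sqrt m}.$$
Then $\nabla_{W^h}u=D^hb^h(x^{h-1})^\top$ and $\nabla_au=x^H$. We also write $\hat x=x/\|x\|$ and $c_\phi=\sup|\phi'|$.

The secant slope $\phi[s,t]=\int_0^1\phi'(t+\tau(s-t))\,d\tau$ is bounded by $c_\phi$, is Lipschitz in $(s,t)$, and satisfies $\phi(s)-\phi(t)=\phi[s,t]\,(s-t)$.

## A Proof Sketch

The following conventions apply in Appendices A, C and E, where $m\ge H^K\rho^H$.

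**Small quantities.** Put $\delta=(\rho^H/m)^{1/2}\le H^{-K/2}$. The symbol $\mathsf P$ denotes a factor at most $CH^C$. The symbol $\nu$ denotes a quantity of absolute value at most $\mathsf P\delta^c$. In the setting of Theorem 6.2, $\nu_*$ denotes a quantity of absolute value at most $\Lambda^C\delta^c$. Only finitely many such bounds occur, and their constants do not depend on $K$. We choose $K$ last, so that each $\nu$ and $\nu_*$ is below any power of $1/H$ that the argument needs.

**Probabilities.** "With high probability" means with probability $1-O(1/H)$. Given the earlier layers, the rows of $W^h$ are independent. By Chebyshev's inequality, an average over rows of terms with standard deviation at most $t$ is within $Ht/\sqrt m$ of its conditional mean, except with probability $H^{-2}$. We call this step *averaging*, and use it $O(1)$ times per layer.

With high probability,
$$\|W^h\|\le3\sqrt m\ \text{ for all }h,\qquad \|a\|\le2\sqrt m,\qquad L(\theta(0))\le H. \tag{1}$$
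The first two bounds follow from Lemma G.1. The third follows from Lemma E.1 and Markov's inequality.

The plan is to bound $G$ from below on a ball that contains the whole trajectory. The radius comes from a standard path-length argument (Oymak & Soltanolkotabi, 2019).

**Lemma A.1.** Assume (1). Let $\mu\ge e^{-O(H)}$ and $R=\sqrt{8H/\mu}\le\sqrt m-1$. Suppose $G(\theta)\succeq\mu I$ on $\mathcal B(R)$. Then for $\eta\le C^{-H}$ the iterates stay in $\mathcal B(R)$, and $L(\theta(k))\le(1-\eta\mu)^kL(\theta(0))$.

*Proof.* On $\mathcal B(R+1)$ all weight matrices and the output vector have norm at most $4\sqrt m$. Apply the chain rule with $\|v\odot v'\|\le\|v\|\|v'\|$. Inductively, $\|x^h(\theta)\|\le C^h$, and the first two derivatives of $\theta\mapsto x^h(\theta)$ have norm at most $C^h/\sqrt m$. Hence $\|\nabla L\|$ and $\|\nabla^2L\|$ are at most $C^H$ on this ball.

Suppose $\theta(k)\in\mathcal B(R)$, and write $L_k=L(\theta(k))$. The next step has length at most $1$. Therefore
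$$L_{k+1}\le L_k-\tfrac\eta2\|\nabla L(\theta(k))\|^2,\qquad \|\nabla L(\theta(k))\|^2\ge2\mu L_k .$$
These give the rate, and also $\eta\|\nabla L(\theta(k))\|\le\sqrt{8/\mu}\,(\sqrt{L_k}-\sqrt{L_{k+1}})$. Summing over the steps so far shows that $\theta(k+1)\in\mathcal B(R)$. ∎

## B Proofs for Section 5

Since $\alpha>-\frac12$, either $\rho=1/\chi$ with $\chi<1$, or $\rho=\alpha^2$ with $\alpha>1$.

**Case $\rho=1/\chi$.** Choose $i,j$ with $y_i\ne y_j$. In a stable run, Lemma F.1 gives $\|x_i^H-x_j^H\|^2\le8\chi^H$ at every step. Since the loss tends to zero,
$$|y_i-y_j|\le3(\|a\|+\sqrt m)\chi^{H/2}.$$
The right side has expectation at most $6\sqrt{m\chi^H}\to0$. Markov's inequality finishes this case.

**Case $\rho=\alpha^2$.** Choose $\varepsilon_0$ so that $\sup\phi^2>1+\varepsilon_0$ and $V'\ge\beta>1$ on $[1-\varepsilon_0,1+\varepsilon_0]$. Let $e_h=\|x_1^h\|^2-1$. A stable run requires the event
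$$\mathcal S=\{|e_h|\le\varepsilon_0\text{ for all }h\le H\}.$$
By passing to subsequences, we may assume that $m$ is constant or $m\to\infty$. If $m$ is constant, each layer leaves this interval with conditional probability bounded below, so $\mathbb P(\mathcal S)\to0$.

Let $m\to\infty$. Write $e_h=\alpha_he_{h-1}+\xi_h$, where $\alpha_h$ is the secant slope of $V$ between $1$ and $1+e_{h-1}$, and $\xi_h$ is the sampling error. On $\mathcal S$ we have $\alpha_h\ge\beta$ and $|\alpha_h-\alpha|\le C|e_{h-1}|$. Also $\mathbb E[|\xi_h|1_{\mathcal S}]\le C/\sqrt m$. Solving the recursion backwards gives, on $\mathcal S$,
$$|e_k|\le\prod_{h=k+1}^H\alpha_h^{-1}+\zeta_k,\qquad \zeta_k=\sum_{h=k+1}^H\beta^{k-h}|\xi_h|,\qquad \mathbb E[\zeta_k1_{\mathcal S}]\le\frac C{\sqrt m}. \tag{2}$$

We claim that for fixed $k$ the product is $o(m^{-1/2})$, outside an event of vanishing probability. If $m\le H^4$, the bound $\beta^{k-H}$ suffices. If $m>H^4$, summing (2) gives $\sum_k|e_k|\le C+\sum_k\zeta_k\le C+1$, except with probability $CH/\sqrt m$. The product is then at most $C\alpha^{k-H}=o(m^{-1/2})$.

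Consequently, for fixed $k$ and $T\ge1$,
$$\limsup\mathbb P(\mathcal S)\le C/T+\limsup\mathbb P(\sqrt m\,|e_k|\le2T).$$
Apply the central limit theorem layer by layer. It shows that $\sqrt m\,e_k$ converges to a centered Gaussian of variance $\mathrm{Var}(\phi(Z)^2)\sum_{j<k}\alpha^{2j}$. This variance tends to infinity with $k$. Letting $k\to\infty$ and then $T\to\infty$ proves Theorem 5.1. ∎

## C Proofs for Section 6

We first state four lemmas. Each holds with high probability, simultaneously for all inputs and layers. Put $\omega=H^{-16}$.

**Lemma C.1 (Perturbed Jacobian Products).** For $l<k\le h$, let $\tilde D^k$ be any diagonal matrices and $\tilde W^k$ any matrices satisfying
$$\|\tilde D^k\|\le c_\phi,\qquad\|\tilde D^k-D^k\|_F\le\omega\sqrt m,\qquad\|\tilde W^k-W^k\|\le\omega\sqrt m .$$
Then $\tilde A^k=\tilde D^k\tilde W^k/\sqrt m$ satisfy $\|\tilde A^h\cdots\tilde A^{l+1}\|\le CH^5\gamma^{h-l}$.

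**Lemma C.2 (Perturbation of Features).** Suppose $\epsilon_R:=\max\{1,\gamma\}^HR/\sqrt m\le H^{-23}$. Then on $\mathcal B(R)$,
$$\|x^h(\theta)-x^h\|+\|z^h(\theta)-z^h\|/\sqrt m\le CH^6\epsilon_R .$$

**Lemma C.3 (Perturbation of Differences).** Suppose $\alpha^2\le\chi<1$ and $R\le\mathsf P\chi^{-H/2}$. Put $\Delta^h=x_i^h-x_j^h$. Then $\|\Delta^h(\theta)-\Delta^h\|\le\nu\chi^{h/2}$ on $\mathcal B(R)$.

**Lemma C.4 (Perturbation of Gradients).** In the setting of Theorem 6.2, $\|J(\theta)-J\|\le\nu_*\chi^{H/2}$ on $\mathcal B(H\chi^{-H/2})$.

*Proof of Theorem 6.2.* Let $R=H\chi^{-H/2}$. Lemma E.4 gives $\frac34\chi^HI\preceq G\preceq C_1\chi^HI$. By Lemma C.4, for all $\theta,\theta'\in\mathcal B(R)$,
$$\|J(\theta')J(\theta)^\top-G\|\le\chi^H/4 .$$
Let $\eta\le\chi^{-H}/C_1$ and $r(k)=u(\theta(k))-y$. Suppose that for $j\le k$ we have $\theta(j)\in\mathcal B(R)$ and $\|r(j)\|\le(1-\eta\chi^H/2)^j\|r(0)\|$. Then
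$$\|\theta(k+1)-\theta(0)\|\le C\eta\chi^{H/2}\sum_{j\le k}\|r(j)\|\le C\sqrt H\chi^{-H/2}\le R .$$
Let $\bar J$ be the average of $J(\theta)$ over the segment from $\theta(k)$ to $\theta(k+1)$. Then $r(k+1)=(I-\eta\bar JJ(\theta(k))^\top)r(k)$, and this matrix has norm at most $1-\eta\chi^H/2$. This completes the induction.

It remains to check stability. Since $\epsilon_R\le\Lambda\delta$, Lemma C.2 shows that each entry of $\hat\Sigma^h$ moves by at most $\nu_*$. Lemma E.2 and the bound $\lambda_h\ge c$ of Lemma F.1 finish the proof. ∎

*Proof of Theorem 6.1.* If $\chi>1$ and $\alpha^2\le\chi$, then $\Lambda=H$, and Theorem 6.2 applies because $\lambda_H\le1$. In the other cases put $\mu=\lambda_H/2$ and $R=\sqrt{8H/\mu}$. We show that throughout $\mathcal B(R)$,
$$(1-\nu)\Sigma^h\preceq\hat\Sigma^h(\theta)\preceq(1+\nu)\Sigma^h. \tag{3}$$
Lemma E.2 gives (3) at initialization.

Suppose first that $\chi=1$ or $\alpha^2>\chi>1$. Then $\rho=\gamma^2$, and Lemma F.1 gives $\lambda_h\ge c/H$. Thus $R\le CH$ and $\epsilon_R\le CH\delta$. By Lemma C.2, each entry of $\hat\Sigma^h$ moves by at most $\nu$, which gives (3).

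Suppose next that $\alpha^2\le\chi<1$. Then $\rho=1/\chi$, $R\le\mathsf P\chi^{-H/2}$ and $\epsilon_R\le\mathsf P\delta$. Lemmas C.2, C.3 and F.2 show that for every $\xi\in\mathbb R^n$, the vector $\sum_i\xi_ix_i^h$ moves by at most $\nu(\xi^\top\Sigma^h\xi)^{1/2}$. This again gives (3).

In both cases $R\le\nu\sqrt m$ and $G(\theta)\succeq\hat\Sigma^H(\theta)\succeq\mu I$ on the ball. Lemma A.1 completes the proof. ∎

### C.1 Proofs of Lemmas

*Proof of Lemma C.1.* For $l<h$ put $T^{h,l}=W^hM^{h-1,l}/\sqrt m$. By Lemma E.3, $\|T^{h,l}\|\le CH^2\gamma^{h-l}$.

Let $\Pi,\Pi'$ be coordinate projections of rank $\lceil\omega m\rceil$. The matrix $W^h$ is independent of $M^{h-1,l}$. Lemma G.1 with $t=\omega^{1/4}\sqrt m$ gives
$$\|\Pi'T^{h,l}\Pi\|\le C\omega^{1/4}\|M^{h-1,l}\|$$
except with probability $\exp(-\sqrt\omega\,m/2)$. There are at most $\exp(4\omega m\log(e/\omega))$ pairs of projections. So with high probability the bound holds for all of them and for all $l<h$.

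Put $E^k=\tilde D^k-D^k$. At most $\omega m$ of its entries exceed $\sqrt\omega$ in absolute value. Thus $|E^k|^{1/2}$ is the sum of a matrix of norm at most $\omega^{1/4}$ and a bounded diagonal matrix supported on at most $\omega m$ coordinates. It follows that
$$\big\||E^{k'}|^{1/2}\,T^{k',k}\,|E^k|^{1/2}\big\|\le CH^2\omega^{1/4}\gamma^{k'-k}=CH^{-2}\gamma^{k'-k}. \tag{4}$$

Now expand the product of the matrices $(D^k+E^k)W^k/\sqrt m$. The term with no $E$ is $M^{h,l}$. The term with $E$ at positions $k_1<\dots<k_j$ is
$$M^{h,k_j}E^{k_j}T^{k_j,k_{j-1}}E^{k_{j-1}}\cdots E^{k_1}T^{k_1,l}.$$
Write each $E$ as $|E|^{1/2}\mathrm{sign}(E)|E|^{1/2}$ and apply (4) between consecutive positions. The term has norm at most $CH^4(CH^{-2})^{j-1}\gamma^{h-l}$. There are at most $H^j$ such terms, so the sum is at most $CH^5\gamma^{h-l}$.

Finally, Lemma G.3 allows us to replace $W^k$ by $\tilde W^k$ at the cost of a factor $2$. ∎

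*Proof of Lemma C.2.* Put $\tilde D^h=\mathrm{diag}\,\phi[z^h(\theta),z^h]$ and $\tilde A^h=\tilde D^hW^h(\theta)/\sqrt m$. The forward recursion gives the exact identity
$$x^h(\theta)-x^h=\sum_{l=1}^h\tilde A^h\cdots\tilde A^{l+1}\,\tilde D^l\,\frac{W^l(\theta)-W^l}{\sqrt m}\,x^{l-1}. \tag{5}$$
Suppose $\|x^l(\theta)-x^l\|\le C_1H^6\epsilon_R$ for $l<h$. By (1), $\|z^l(\theta)-z^l\|\le CC_1H^6\epsilon_R\sqrt m$ for $l\le h$. Hence $\|\tilde D^l-D^l\|_F\le\omega\sqrt m$ for $l\le h$. Lemma C.1 now bounds (5) by $CH^6\epsilon_R$, with a constant independent of $C_1$. Taking $C_1$ to be this constant closes the induction. ∎

*Proof of Lemma C.3.* Here $\gamma=\sqrt\chi$ and $\epsilon_R\le\mathsf P\delta$. Put $\bar D^h(\theta)=\mathrm{diag}\,\phi[z_i^h(\theta),z_j^h(\theta)]$ and $\bar A^h(\theta)=\bar D^h(\theta)W^h(\theta)/\sqrt m$. Then $\Delta^h(\theta)=\bar A^h(\theta)\Delta^{h-1}(\theta)$, so
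$$\Delta^h(\theta)-\Delta^h=\bar A^h(\theta)\big(\Delta^{h-1}(\theta)-\Delta^{h-1}\big)+v^h,$$
where
$$\sqrt m\,v^h=\bar D^h(\theta)\big(W^h(\theta)-W^h\big)\Delta^{h-1}+\big(\bar D^h(\theta)-\bar D^h\big)W^h\Delta^{h-1}.$$

Lemma E.2 gives $\|\Delta^{h-1}\|\le C\chi^{h/2}$, and averaging gives $\|W^h\Delta^{h-1}\|_4\le Cm^{1/4}\chi^{h/2}$. Lemma C.2 gives $\|\bar D^h(\theta)-\bar D^h\|_F\le\nu\sqrt m$. With Lemma G.2, these imply $\|v^h\|\le\nu\chi^{h/2}$.

We also have $\|\bar D^h(\theta)-D_i^h\|_F\le(C\chi^{h/2}+\nu)\sqrt m$. This is at most $\omega\sqrt m$ for $h\ge h_0$, where $h_0=O(\log H)$ does not depend on $K$. Apply Lemma C.1 to those layers, and use $\|\bar A^h(\theta)\|\le C$ in the first $h_0$ layers. This gives
$$\|\bar A^h(\theta)\cdots\bar A^{l+1}(\theta)\|\le\mathsf P\chi^{(h-l)/2}.$$
Unrolling the recursion proves the lemma. ∎

*Proof of Lemma C.4.* Here $\epsilon_R\le\Lambda\delta$. Lemma C.2 gives $\|D^h(\theta)-D^h\|_F\le\nu_*\sqrt m$. By Lemmas E.4 and G.2,
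$$\|(D^h(\theta)-D^h)b^h\|+\|(A^h(\theta)-A^h)^\top b^h\|\le\nu_*\chi^{(H-h)/2}.$$
We have $\|b^H(\theta)-b^H\|\le\nu_*$ and
$$b^{h-1}(\theta)-b^{h-1}=A^h(\theta)^\top\big(b^h(\theta)-b^h\big)+\big(A^h(\theta)-A^h\big)^\top b^h .$$
Unroll this with Lemma C.1, noting that $\gamma^j\le\Lambda\chi^{j/2}$ for $j\le H$. The result is $\|b^h(\theta)-b^h\|\le\nu_*\chi^{(H-h)/2}$. Substituting these estimates and Lemma C.2 into the formulas for $\nabla_{W^h}u$ and $\nabla_au$ proves the lemma. ∎

## D Proofs for Section 7

**Properties of gated activations.** Since $S-\frac12$ is odd,
$$\frac{V(q)}q=c_\sigma\,\mathbb E\Big[Z^2\Big(\tfrac14+\big(S(\sqrt qZ)-\tfrac12\big)^2\Big)\Big].$$
This is strictly increasing in $q$ and equals $1$ at $q=1$. In particular, $V$ is increasing, $V(q)<q$ on $(0,1)$, and $\phi'(0)^2=c_\sigma/4<1$. Symmetry and integration by parts give
$$\alpha-1=c_\sigma\mathbb E\big[Z^3(S(Z)-\tfrac12)S'(Z)\big]>0,\qquad\chi-1=c_\sigma\mathbb E\big[Z^2S'(Z)^2\big]>0 .$$

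Fix $\kappa\in(\phi'(0)^2,1)$. Since $\phi'$ is Lipschitz, there is $q_*\in(0,1)$ such that for $q\le q_*$,
$$V(q)\le\kappa q,\qquad\mathbb E[\phi'(\sqrt qZ)^2U^2]\le\kappa, \tag{6}$$
where $U$ is any standard Gaussian that is jointly Gaussian with $Z$. Put $q_0=q_*/(2n)$.

**Step 1: all features become small.** We show that there is a deterministic $h_1\le C\log(2m)$ such that, with probability at least $c$, we have $\|x_i^{h_1}\|^2\le q_0$ for all $i$.

For $m$ below any fixed constant, take $h_1=1$ and require $\|W^1\|\le\sqrt{q_0}/c_\phi$.

For larger $m$, put $e_{i,h}=1-\|x_i^h\|^2$. By compactness there is $\beta>1$ such that $1-V(1-e)\ge\beta^2e$ on $[0,1-q_0]$. For a large constant $T$, let
$$t_h=\min\{T\beta^{h-1}/\sqrt m,\ 1-q_0\},$$
and let $h_1$ be the first index with $t_h=1-q_0$.

The covariance matrix of the variables $\phi(w^\top x_i)^2$, with $w\sim N(0,I)$, is positive definite. This follows as for $\Sigma^1$ in Lemma F.1, because $\phi^2$ is not a polynomial. By the central limit theorem, $e_{i,1}\ge t_1$ for all $i$ with probability at least $c(T)>0$.

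Suppose $h<h_1$ and $e_{i,h}\ge t_h$. Then $e_{i,h+1}$ has conditional mean at least $\beta^2t_h$ and conditional variance at most $C/m$. It is therefore below $t_{h+1}$ with conditional probability at most $CT^{-2}\beta^{-2h}$. For large $T$, the sum of these probabilities over $i$ and $h$ is at most $\frac12$. This proves the claim.

**Step 2: the later layers contract.** By (6), the process $\|x_i^h\|^2$, started at $h_1$ and stopped when it exceeds $q_*$, is a nonnegative supermartingale. From a value at most $q_0$, it exceeds $q_*$ with probability at most $1/(2n)$. Thus the event
$$\mathcal E=\{\|x_i^h\|^2\le q_*\text{ for all }i\text{ and }h_1\le h\le H\}$$
has probability at least $c$.

Each layer multiplies the conditional expectations of $\|x^h\|^2$ and $\|M^{h,l}\|_F^2$ by at most $c_\phi^2$. By (6), the factor is at most $\kappa$ when the input to the layer has squared norm at most $q_*$. Since $h_1\le C\log(2m)$,
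$$\mathbb E[\|x^h\|^21_{\mathcal E}]\le(2m)^C\kappa^h,\qquad\mathbb E[\|M^{h,l}\|_F^21_{\mathcal E}]\le(2m)^C\kappa^{h-l}.$$
Let $Q=(mH)^{C}$ with $C$ sufficiently large. By Markov's inequality, with probability at least $c-O(1/H)$, all inputs and layers satisfy
$$\|x^h\|\le Q\kappa^{h/2},\qquad\|M^{h,l}\|\le Q\kappa^{(h-l)/2},\qquad\|W^h\|\le Q,\qquad\|a\|\le Q .$$

**Step 3: the gradient is small on a ball.** Let $R=Q^{-11}$ and $\theta\in\mathcal B(R)$. We prove by induction that
$$\|x^h(\theta)-x^h\|\le Q^4R\kappa^{h/2}.$$
Assume this for the layers before $h$. Then $\|z^l(\theta)-z^l\|\le Q^6R$ for $l\le h$. The matrices $\tilde A^l$ in (5) therefore satisfy $\|\tilde A^l-A^l\|\le Q^8R=Q^{-3}$. By Lemma G.3, their products of length $j$ have norm at most $2Q\kappa^{j/2}$. Identity (5) closes the induction.

The same bounds hold for $A^l(\theta)$ and their products. The gradient formulas now give, throughout the ball,
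$$\|u(\theta)\|+\|J(\theta)\|\le Q^5\kappa^{H/2}.$$
If $m\le e^{cH}$ with $c$ small, then $Q^{17}\le\kappa^{-H/4}$, and $\|\nabla L(\theta)\|\le Q^6\kappa^{H/2}$ on the ball. While $\sum_{j<k}\eta_j\le\kappa^{-H/4}$, the iterates travel at most $Q^6\kappa^{H/4}\le R$. They stay in the ball, where $\|u(\theta)\|\le\kappa^{H/4}$. This proves Theorem 7.1. ∎

## E Analysis of Random Initialization

Each lemma in this appendix holds with high probability, for all inputs and layers.

**Lemma E.1 (Norms).** We have $\|x^h\|^2=1+\nu$, $\ \|D^h\|_F^2/m=\chi+\nu$, and $\frac1m\sum_rz_r^h\phi(z_r^h)\phi'(z_r^h)=\alpha+\nu$.

*Proof.* Let $e_h=\|x^h\|^2-1$. While $|e_{h-1}|\le1/H$, averaging gives
$$|e_h|\le(|\alpha|+C/H)|e_{h-1}|+CH/\sqrt m .$$
By induction, $|e_h|\le CH^2\max\{1,|\alpha|\}^h/\sqrt m\le CH^2\delta\le1/H$. The other two statements follow by averaging, since their conditional means are Lipschitz in $\|x^{h-1}\|$ near $1$. ∎

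**Lemma E.2 (Gram Matrices).** If $\chi\ge1$ or $\alpha^2\le\chi$, then (3) holds at initialization. If $\alpha^2\le\chi<1$, then also $\|x_i^h-x_j^h\|\le3\chi^{h/2}$.

*Proof.* Fix $i\ne j$. Put $t_h=\Sigma^h_{ij}$ and $\hat t_h=\langle\hat x_i^h,\hat x_j^h\rangle$.

*Case $\chi\ge1$.* Averaging and Lemma E.1 give $\hat t_h=f(\hat t_{h-1})+\nu$. If $\chi=1$, then $f$ is $1$-Lipschitz on $[-1,1]$. If $\chi>1$, Lemma F.1 provides $t'>t_*$ such that $f$ is $1$-Lipschitz on $[-t',t']$, and $|t_h|\le(t_*+t')/2$ after $O(1)$ layers. In both cases the errors grow by a total factor of at most $CH$, so $\hat t_h=t_h+\nu$. Since $\lambda_h\ge c/H$, this proves (3).

*Case $\alpha^2\le\chi<1$.* Put
$$d_h=\|x_i^h-x_j^h\|,\qquad\hat d_h=\|\hat x_i^h-\hat x_j^h\|,\qquad g_h=\big|\|x_i^h\|^2-\|x_j^h\|^2\big| .$$
The identity $x-\hat x=(\|x\|-1)\hat x$ and Lemma E.1 give
$$\|(x_i^h-x_j^h)-(\hat x_i^h-\hat x_j^h)\|\le g_h+\nu\hat d_h . \tag{7}$$

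Assume that $d_l,\hat d_l\le3\chi^{l/2}$ for $l<h$. This is true for $l=0$. The terms $\phi(z_{i,r}^l)^2-\phi(z_{j,r}^l)^2$ have conditional standard deviation at most $Cd_{l-1}$. Averaging gives
$$g_l\le(|\alpha|+\nu)g_{l-1}+\nu d_{l-1}.$$
Since $g_0=0$ and $|\alpha|\le\sqrt\chi$, we obtain $g_l\le\nu\chi^{l/2}$ for $l\le h$.

Let $\Phi(x)$ be the function $w\mapsto\phi(w^\top x)$ in Gaussian $L^2$. The terms $(\phi(z^h_{i,r})-\phi(z^h_{j,r}))^2$ have conditional standard deviation at most $Cd_{h-1}^2$. Averaging and taking square roots gives
$$d_h=\|\Phi(x_i^{h-1})-\Phi(x_j^{h-1})\|+\nu\chi^{h/2}.$$

For real $s,t,s',t'$, the properties of secant slopes give
$$|\phi(s)-\phi(t)-\phi(s')+\phi(t')|\le C|s-t-s'+t'|+C|s'-t'|\,(|s-s'|+|t-t'|).$$
Apply this to the inner products of $w$ with $x_i^{h-1},x_j^{h-1},\hat x_i^{h-1},\hat x_j^{h-1}$, and take $L^2$ norms. By (7), normalizing the two arguments of $\Phi$ costs at most $\nu\chi^{h/2}$. Using (7) again at layer $h$, we find that both $d_h$ and $\hat d_h$ equal
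$$\sqrt{2-2f(\hat t_{h-1})}+\nu\chi^{h/2}.$$

The function $f$ is $\chi$-Lipschitz, so the square root is at most $\sqrt\chi\,\hat d_{h-1}\le3\chi^{h/2}$. Squaring gives $\hat t_h=f(\hat t_{h-1})+\nu\chi^h$. Summing these errors over layers gives $\hat t_h=t_h+\nu\chi^h$. Since $2-2t_h\le4\chi^h$, we get $d_h,\hat d_h\le3\chi^{h/2}$, which closes the induction.

As $\lambda_h\ge c\chi^h$, the Gram matrix of the normalized features satisfies (3). Inequality (7) and Lemma F.2 transfer this to the features themselves. ∎

**Lemma E.3 (Jacobian Products).**
$$\|M^{h,l}\|\le CH^2\gamma^{h-l},\qquad\|M^{h,l}\|_F/\sqrt m\le C\chi^{(h-l)/2}+\nu\gamma^{h-l}.$$

*Proof.* Fix $l$, and put
$$F_h=\|M^{h,l}\|_F/\sqrt m,\qquad Y_h=\|(\hat x^h)^\top M^{h,l}\|,\qquad N_h=\|M^{h,l}\| .$$
Condition on the earlier layers and on $z^h$. Let $\Pi$ project onto the orthogonal complement of $x^{h-1}$. Then $W^h\Pi$ is distributed as $\tilde W\Pi$ for an independent standard Gaussian matrix $\tilde W$, and
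$$M^{h,l}=p\,(\hat x^{h-1})^\top M^{h-1,l}+\frac{D^h\tilde W\Pi M^{h-1,l}}{\sqrt m},\qquad p=\frac{D^hz^h}{\sqrt m\,\|x^{h-1}\|}.$$
By (1) and Lemma E.1, $\|p\|\le C$ and $\langle\hat x^h,p\rangle=\alpha+\nu$. Apply Lemma G.1 with $t=H$, taking the left factor to be $D^h$ or $(\hat x^h)^\top D^h$. This gives
$$\begin{aligned}
F_h&\le(\sqrt\chi+\nu)F_{h-1}+\nu N_{h-1},\\
Y_h&\le(|\alpha|+\nu)Y_{h-1}+CF_{h-1}+\nu N_{h-1},\\
N_h&\le(\sqrt\chi+\nu)N_{h-1}+CY_{h-1}+CF_{h-1}.
\end{aligned}$$
With $\nu\le H^{-3}$, the quantity $F_h+Y_h/H+N_h/H^2$ grows by a factor of at most $\gamma+C/H$ per layer. It is at most $3$ when $h=l$. This proves the operator norm bound. Inserting that bound into the first inequality proves the Frobenius bound. ∎

**Lemma E.4 (Gradients).** In the setting of Theorem 6.2,
$$\|b^h\|\le C\chi^{(H-h)/2},\qquad\|b^h\|_4\le\Lambda^Cm^{-1/4}\chi^{(H-h)/2},\qquad\tfrac34\chi^HI\preceq G\preceq C\chi^HI .$$

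*Proof.* The vector $a$ is independent of the hidden layers. The first bound follows from Lemmas G.1 and E.3. The second follows from $\mathbb E_a\|b^h\|_4^4\le3\|M^{H,h}\|^4/m$ and Markov's inequality. Since $\chi>1$, summing the squared gradient norms over layers gives $G\preceq C\chi^HI$.

For the lower bound we use only the first layer. Put $B_i^h=M_i^{h,1}D_i^1$, so that $\|B_i^h\|\le\Lambda^C\chi^{h/2}$. Fix $i,j$, possibly equal, and put $\tau_h=\mathrm{tr}(B_i^h(B_j^h)^\top)/m$. By Chebyshev's inequality, the first layer contributes to $G_{ij}$ the amount
$$\langle x_i,x_j\rangle\,\frac{a^\top B_i^H(B_j^H)^\top a}{m}=\langle x_i,x_j\rangle\,\tau_H+\nu_*\chi^H .$$

To compute $\tau_h$, let $\Pi$ project onto the span of $x_i^{h-1}$ and $x_j^{h-1}$. Let $W'$ be an independent copy of $W^h$, and put $\tilde W=W^h(I-\Pi)+W'\Pi$. This matrix is standard Gaussian and independent of the earlier layers and of $z_i^h,z_j^h$. With high probability $\|\tilde W-W^h\|_F\le C\sqrt m$. Writing $\tilde w_r$ for its rows, we obtain
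$$\tau_h=\frac1{m^2}\sum_r\phi'(z^h_{i,r})\phi'(z^h_{j,r})\ \tilde w_r^\top B_i^{h-1}(B_j^{h-1})^\top\tilde w_r+\nu_*\chi^h .$$
Average over $\tilde W$, then over the pre-activations, and use Lemma E.2. This gives
$$\tau_h=f'(\Sigma_{ij}^{h-1})\,\tau_{h-1}+\nu_*\chi^h,\qquad\tau_1=f'(\Sigma^0_{ij})+\nu .$$

Since $|f'|\le\chi$, it follows that $\tau_H=\prod_{h=0}^{H-1}f'(\Sigma^h_{ij})+\nu_*\chi^H$. The product equals $\chi^H$ when $i=j$. When $i\ne j$, Lemma F.1 keeps $|\Sigma_{ij}^h|$ away from $1$, so the product is $o(\chi^H)$. The first layer therefore contributes $\chi^H(I+o(1))$ to $G$, and the other layers contribute positive semidefinite matrices. ∎

## F Least Eigenvalue of $\Sigma^h$

The Hermite expansion of $\phi$ gives $f(t)=\sum_kp_kt^k$ with $p_k\ge0$ and $\sum_kp_k=1$ (Daniely et al., 2016). Infinitely many $p_k$ are positive. Moreover, $f'(t)=\mathbb E\phi'(U)\phi'(U')$, $f'(1)=\chi$, and $f''(1)=\mathbb E\phi''(Z)^2<\infty$. Put $s_h=1-f^{\circ h}(0)$. The last-layer kernel of Du et al. is $K^{(H)}=\Sigma^{H-1}\odot f'(\Sigma^{H-1})$, with $f'$ applied entrywise.

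**Lemma F.1.** For $h\ge1$ we have $1-\Sigma^h_{ij}\le2s_h$ and $cs_h\le\lambda_h\le2s_h$. Also $cs_H\le\lambda_{\min}(K^{(H)})\le Cs_H$. Furthermore:

1. If $\chi<1$, then $c\chi^h\le s_h\le\chi^h$.
2. If $\chi=1$, then $s_h\ge c/h$.
3. If $\chi>1$, then $s_h\ge c$. There is $t_*\in[0,1)$ with $f'(t_*)<1$ such that, for $i\ne j$, $\limsup_h|\Sigma^h_{ij}|\le t_*$ and $\sup_h|\Sigma^h_{ij}|<1$.

*Proof.* The inputs are non-parallel, so $(\Sigma^0)^{\odot k}\to I$. Hence $\Sigma^1=\sum_kp_k(\Sigma^0)^{\odot k}$ is positive definite.

Every iterate of $f$ has nonnegative coefficients summing to one, and the nonconstant coefficients of $f^{\circ h}$ sum to $s_h$. This gives $1-\Sigma^h_{ij}\le2s_h$, and hence $\lambda_h\le2s_h$. The Schur product theorem gives $(\Sigma^1)^{\odot k}\succeq\lambda_1I$ for $k\ge1$. Therefore $\lambda_h\ge\lambda_1s_{h-1}$.

The map $s\mapsto1-f(1-s)$ is increasing and concave on $[0,1]$. Consequently
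$$s_1s_h\le s_{h+1}\le s_h,\qquad\chi s_h-Cs_h^2\le s_{h+1}\le\chi s_h .$$
The Schur product theorem gives $K^{(H)}\succeq\chi\lambda_{H-1}I$. The upper bound on its least eigenvalue follows by testing on the difference of two coordinate vectors.

If $\chi<1$, the ratios $s_{h+1}/(\chi s_h)$ are positive and equal $1-O(\chi^h)$, so their product is bounded below. If $\chi=1$, then $1/s_{h+1}-1/s_h\le C$. If $\chi>1$, strict convexity gives a unique fixed point $t_*$ in $[0,1)$. It satisfies $f'(t_*)<1$ and attracts all of $[0,1)$. The inequality $|f(t)|\le f(|t|)$ finishes the proof. ∎

**Lemma F.2.** Let $\chi<1$ and $h\ge1$. Suppose vectors $v_i,v_i'$ satisfy $\|v_1-v_1'\|\le t$ and $\|(v_i-v_1)-(v_i'-v_1')\|\le t\chi^{h/2}$ for all $i$. Then for every $\xi\in\mathbb R^n$,
$$\Big\|\sum_i\xi_i(v_i-v_i')\Big\|\le Ct\,(\xi^\top\Sigma^h\xi)^{1/2}.$$

*Proof.* The left side is at most $t(|\mathbf 1^\top\xi|+\chi^{h/2}\|\xi\|_1)$. Lemma F.1 gives $\Sigma^h\succeq c\chi^hI$. The constant coefficient of $f^{\circ h}$ gives $\Sigma^h\succeq(1-s_h)\mathbf 1\mathbf 1^\top\succeq(1-\chi)\mathbf 1\mathbf 1^\top$. ∎

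## G Useful Technical Lemmas

**Lemma G.1** (Chevet–Gordon inequality with Gaussian concentration; Halko et al., 2011, Propositions 10.1 and 10.3). Let $W$ be a standard Gaussian matrix and let $B,B'$ be fixed matrices. Each of the following holds with probability at least $1-e^{-t^2/2}$:
$$\begin{aligned}
\|BWB'\|&\le\|B\|_F\|B'\|+\|B\|\|B'\|_F+t\|B\|\|B'\|,\\
\|BWB'\|_F&\le\|B\|_F\|B'\|_F+t\|B\|\|B'\| .
\end{aligned}$$

**Lemma G.2.** If $E$ is diagonal, $\|E\|\le2c_\phi$ and $\|E\|_F\le t\sqrt m$, then $\|Ev\|\le C\sqrt t\,m^{1/4}\|v\|_4$.

*Proof.* Hölder's inequality gives $\|Ev\|\le(\sum_rE_{rr}^4)^{1/4}\|v\|_4$, and $\sum_rE_{rr}^4\le\|E\|^2\|E\|_F^2$. ∎

**Lemma G.3.** Consider a sequence of at most $H$ matrices $A^k$. Suppose that every product of $j\ge0$ consecutive matrices has norm at most $Qg^j$. If $\|\tilde A^k-A^k\|\le g/(2HQ)$ for all $k$, then the corresponding products of the $\tilde A^k$ have norm at most $2Qg^j$.

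*Proof.* Expand the product in the differences $\tilde A^k-A^k$. There are at most $H^s$ terms with $s$ differences, and each has norm at most $Q^{s+1}(2HQ)^{-s}g^j$. Sum over $s\ge0$. ∎
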